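\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\ma}[1]{\mathsf{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{FAST GRAPH HAAR BASES, FREQUENCY-LOCALISED IN MEAN,\\ VIA RANDOM SPANNING FORESTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $0<\sigma<1$. On any connected weighted undirected graph with Laplacian $\ma{L}$, we construct a random orthonormal Haar basis, with a frequency attached to each wavelet, that imitates the graph Fourier basis. For $|s|\leq\sigma$, the energy $\vec{x}^t\ma{L}^s\vec{x}$ of any given signal is recovered in mean from its Haar coefficients, up to a large factor that depends on $\sigma$ only. The basis is built in time linear in the number of edges, up to factors polylogarithmic in the number of nodes and in the ratio of the extreme weights. Each transform then takes time linear in the number of nodes. The range of exponents is optimal: no Haar basis has this property with $\sigma=1$ on long paths. The construction repeatedly contracts a random half of a random spanning forest. The Tikhonov smoother is a martingale along this process, and its trajectory supplies the coarse graph for the next scale.
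\end{abstract}

\section{Introduction}
\label{sec:intro}
Smoothing, compression and interpolation of graph signals all rest on a notion of frequency, given by the eigenvectors and eigenvalues of the Laplacian $\ma{L}$~\cite{shuman}. On a graph with $n$ nodes, standard methods find this Fourier basis in $\mathcal{O}(n^3)$ operations and apply it in $\mathcal{O}(n^2)$. A Haar basis $(\bm{\psi}_k)$, built from nested partitions of the nodes, is also orthonormal and is applied in $\mathcal{O}(n)$ operations. It has, however, no reason to be related to $\ma{L}$. We look for a random Haar basis and frequencies $\omega_k>0$ such that, for every signal $\vec{x}$,
\begin{equation}
\label{eq:goal}
\frac1C\;\vec{x}^t\ma{L}^s\vec{x}\;\leq\;\E\sum_k\omega_k^s\,(\bm{\psi}_k^t\vec{x})^2\;\leq\;C\;\vec{x}^t\ma{L}^s\vec{x},
\end{equation}
with a constant $C$ that does not depend on the graph. For $s>0$, the upper bound says that smooth signals put little energy on fine wavelets. For $s<0$, it says that oscillating signals put little energy on coarse wavelets. The two together express frequency localisation.

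At a single scale, the answer is contained in the work of Pilavci, Amblard, Barthelm\'e and Tremblay~\cite{pilavci}. They show that the projection which averages a signal over the trees of a random spanning forest (RSF) has expectation
\begin{equation}
\label{eq:Kq}
\ma{K}_q=q(q\ma{I}+\ma{L})^{-1},
\end{equation}
the Tikhonov low-pass filter with cut-off $q$. The difficulty is to obtain partitions of this quality at all scales, nested in one another, at a nearly linear cost.

\medskip\noindent\textbf{State-of-the-art.} Spectral graph wavelets~\cite{hammond} are localised in frequency but redundant. Diffusion wavelets~\cite{coifman} are orthonormal, and are fast when the powers of the diffusion operator are compressible. Products of Givens rotations give approximate fast Fourier transforms~\cite{lemagoarou}, whose accuracy is assessed numerically. Haar bases on graphs are analysed for signals that are smooth with respect to a given hierarchy~\cite{gavish}, or that have a small cut~\cite{sharpnack}. The closest earlier work is that of Avena, Castell, Gaudilli\`ere and M\'elot~\cite{intertwining}, who build a multiresolution from the roots of RSFs and from Kron reduction. Their basis is not orthogonal, and they prove a Jackson-type inequality, which concerns the side $s>0$. We know of no published fast construction that satisfies Eq.~\eqref{eq:goal} on all graphs.

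The mere existence of good nested partitions can be extracted from known results. The edges of an RSF form a determinantal process whose kernel is monotone in $q$. By Lyons' domination theorem and Strassen's theorem~\cite[Section 2.4]{lyons}, RSFs at different values of $q$ can therefore be coupled so as to be nested. That argument provides no fast algorithm, and we do not use it. The coupled forests of~\cite{avena} are efficiently sampled, but their trees both merge and split.

\medskip\noindent\textbf{Contribution.} Consider a connected undirected graph with edge set $\mathcal{E}$, and let $\kappa$ be the ratio of its largest to its smallest edge weight.
\begin{itemize}
\item For each fixed $\sigma\in(0,1)$, we build in time $|\mathcal{E}|\,\mathrm{polylog}(n\kappa)$ a random Haar basis that satisfies Eq.~\eqref{eq:goal} for all $|s|\leq\sigma$, with $C=C_\sigma$ (Theorem~\ref{th:main}).
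\item We prove that no Haar basis achieves this for $\sigma=1$, even on paths (Theorem~\ref{th:path}).
\item For $0<s\leq\sigma$, one draw of the basis interpolates any given set of labels in time $\mathcal{O}(n)$. At each node, its expected error is within a factor $C_\sigma$ of the minimax error over $\{\vec{x}^t\ma{L}^s\vec{x}\leq1\}$ (Proposition~\ref{prop:ssl}).
\end{itemize}
These guarantees concern signals chosen independently of the basis. The constant $C_\sigma$ that we prove is far too large for numerical use, and the supports of the wavelets need not be connected.

Several ingredients come from elsewhere. Revealing a random part of a random set and rescaling the remaining weights is the step behind the field dynamics~\cite{field,eldan}. Random edge contractions that preserve the pseudo-inverse of $\ma{L}$ in mean appear in~\cite{lischild,bravo}. Averaging over random hierarchies is classical in harmonic analysis~\cite{petermichl} and in metric embeddings~\cite{frt}, and so is the passage from scale-by-scale estimates to a norm equivalence~\cite{dahmen}. The new step is the choice of the coarse graph, justified by Propositions~\ref{prop:increment} and~\ref{prop:round}.

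\medskip\noindent\textbf{Structure of the paper.} Section~\ref{sec:background} fixes notation and states the results that we use. Section~\ref{sec:main} constructs and analyses the basis. Section~\ref{sec:illustrations} treats the path, Tikhonov smoothing and semi-supervised learning (SSL). Section~\ref{sec:conclusion} lists what remains open.

\section{Background}
\label{sec:background}

\noindent\textbf{Notations and preliminary definitions.} The graph $\mathcal{G}=(\cV,\mathcal{E},\ma{W})$ is undirected and connected, with $n\geq2$ nodes, edge weights in $[w_{\min},w_{\max}]\subset(0,\infty)$ and degrees $d_i$. We set $\kappa=w_{\max}/w_{\min}$. Its Laplacian $\ma{L}=\ma{D}-\ma{W}$ has eigenvalues $0=\lambda_1<\lambda_2\leq\dots\leq\lambda_n$, which satisfy the standard bounds $\lambda_2\geq w_{\min}/n^2$ and $\lambda_n\leq2\max_id_i$. We write $\preceq$ for the positive semi-definite (PSD) order. If $\ma{B}$ is PSD with kernel $\mathbb{R}\vec{1}$ and $s\in\mathbb{R}$, then $\ma{B}^s$ is the usual power on $\vec{1}^\perp$ and is zero on $\vec{1}$. Running times count exact arithmetic operations.

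For a nonempty set $\cX\subseteq\cV$, let $\vec{u}_\cX=\vec{1}_\cX/|\cX|$. To a partition $\cP$ of $\cV$ we associate $\ma{S}=\sum_{\cX\in\cP}|\cX|\,\vec{u}_\cX\vec{u}_\cX^t$, the orthogonal projection that averages a signal over each block. The matrix $\ma{S}$ always carries the same indices as its partition.

\medskip\noindent\textbf{Haar bases.} Take a binary tree whose leaves are the nodes of $\mathcal{G}$. Each of its $n-1$ inner vertices merges two disjoint sets $\cX,\cY$ and defines the wavelet
\begin{equation}
\label{eq:haar}
\bm{\psi}=\sqrt{\mu}\,(\vec{u}_\cX-\vec{u}_\cY),\qquad \mu=\frac{|\cX||\cY|}{|\cX|+|\cY|}.
\end{equation}
Together with $\vec{1}/\sqrt n$, these vectors form an orthonormal basis, called a Haar basis. One pass over the tree computes the transform or its inverse in time $\mathcal{O}(n)$. Given frequencies $\omega_k>0$, we set
\[
\ma{H}=\sum_k\omega_k\,\bm{\psi}_k\bm{\psi}_k^t,
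\]
so that the sum in Eq.~\eqref{eq:goal} is $\vec{x}^t\ma{H}^s\vec{x}$.

\medskip\noindent\textbf{Coarse graphs.} A coarse graph is a pair $(\cP,\ma{A})$, where $\cP$ is a partition of $\cV$ and
\[
\ma{A}=\sum_{\{\cX,\cY\}\subseteq\cP}a_{\cX\cY}\,(\vec{u}_\cX-\vec{u}_\cY)(\vec{u}_\cX-\vec{u}_\cY)^t\in\mathbb{R}^{n\times n},\qquad a_{\cX\cY}\geq0.
\]
It is stored as the graph with node set $\cP$ and weights $a_{\cX\cY}$. The number $\vec{x}^t\ma{A}\vec{x}$ is the energy, on that graph, of the block averages of $\vec{x}$, and $\ma{A}=\ma{SAS}$. If $\cP'$ is coarser than $\cP$, then $(\cP',\ma{S}'\ma{A}\ma{S}')$ is the coarse graph obtained by merging nodes, adding parallel edges and removing loops.

The \emph{smoother} of $(\cP,\ma{A})$ is $\ma{K}=(\ma{I}+\ma{A})^{-1}\ma{S}$, and its \emph{residual} is $\ma{R}=\ma{I}-\ma{K}$. Diagonalising $\ma{A}$ on the range of $\ma{S}$ gives
\begin{equation}
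\label{eq:var}
\vec{x}^t\ma{R}\vec{x}=\min_{\vec{z}=\ma{S}\vec{z}}\;\|\vec{x}-\vec{z}\|^2+\vec{z}^t\ma{A}\vec{z},
\end{equation}
as well as
\begin{equation}
\label{eq:sandwich}
\ma{I}-\ma{S}\preceq\ma{R}\preceq\ma{I},\qquad \ma{R}\preceq\ma{I}-\ma{S}+\ma{A}.
\end{equation}
For the partition into singletons and $\ma{A}=\ma{L}/q$, the smoother is the matrix $\ma{K}_q$ of Eq.~\eqref{eq:Kq}.

\medskip\noindent\textbf{Random spanning forests (RSFs).} The RSF of $(\cP,\ma{A})$ is the unrooted spanning forest $\Phi$ on the node set $\cP$ with law
\begin{equation}
\label{eq:rsf}
\mathbb{P}(\Phi=\phi)\propto\prod_{e\in\phi}a_e\prod_{\tau\text{ tree of }\phi}|\tau|,
\end{equation}
where $|\tau|$ is the total size of the blocks in $\tau$. It is obtained by joining each block $\cX$ to an extra node with weight $|\cX|$, drawing a spanning tree with probability proportional to the product of its weights, and deleting the extra node. Let $\ma{S}_\Phi$ be the projection that averages over the trees of $\Phi$. Then~\cite{pilavci,pilavci2}
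\begin{equation}
\label{eq:mean}
\E[\ma{S}_\Phi]=\ma{K}.
\end{equation}
We recall the reason. Let $\ma{M}=\mathrm{diag}(|\cX|)_{\cX\in\cP}$, let $\ma{L}_a$ be the $|\cP|\times|\cP|$ Laplacian of the weights $a$, and let $\ma{\Pi}$ be the matrix with columns $\vec{1}_\cX$. Call roots the blocks adjacent to the extra node in the spanning tree. By Wilson's algorithm~\cite{wilson}, the root of the tree containing $\cX$ is $\cY$ with probability $[(\ma{M}+\ma{L}_a)^{-1}]_{\cX\cY}\,|\cY|$. Given $\Phi$, a block $\cY$ of a tree $\tau$ is its root with probability $|\cY|/|\tau|$. Dividing by $|\cY|$ gives $\E[\ma{S}_\Phi]=\ma{\Pi}(\ma{M}+\ma{L}_a)^{-1}\ma{\Pi}^t$. This matrix is $\ma{K}$, because $(\ma{I}+\ma{A})\ma{\Pi}=\ma{\Pi}\ma{M}^{-1}(\ma{M}+\ma{L}_a)$ and $\ma{S}=\ma{\Pi}\ma{M}^{-1}\ma{\Pi}^t$.

\medskip\noindent\textbf{Dissipation.} For a PSD matrix $\ma{B}$ and a vector $\vec{v}$, let
\[
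\cD(\ma{B},\vec{v})=\sup_{\vec{z}\in\mathbb{R}^n}\;2\vec{v}^t\vec{z}-\vec{z}^t\ma{B}\vec{z}\;\in[0,\infty].
\]
This is $\vec{v}^t\ma{B}^\dagger\vec{v}$ if $\vec{v}$ is in the range of $\ma{B}$, and is infinite otherwise. For a Laplacian, it is the power dissipated when the currents $\vec{v}$ are injected in the network. The following rules are read off the definition.
\begin{itemize}
\item[(D1)] If $\ma{B}\succeq c\,\ma{B}'$ with $c>0$, then $\cD(\ma{B},\vec{v})\leq\cD(\ma{B}',\vec{v})/c$.
\item[(D2)] $\cD(\sum_j\ma{B}_j,\sum_j\vec{v}_j)\leq\sum_j\cD(\ma{B}_j,\vec{v}_j)$.
\item[(D3)] $\cD(\ma{B},\pm\ma{B}\vec{x})=\vec{x}^t\ma{B}\vec{x}$.
\item[(D4)] $\cD(\ma{SBS},\ma{S}\vec{v})\leq\cD(\ma{B},\vec{v})$ for every orthogonal projection $\ma{S}$.
\end{itemize}

\noindent\textbf{Two algorithmic tools.} The Kron reduction of a graph onto a set of terminals is the Schur complement of its Laplacian. Its quadratic form is the least energy of an extension to the other nodes, and it is again a graph Laplacian. We use the following two results, valid for a connected weighted graph with $m$ edges and $0<\delta<1/2$.
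\begin{itemize}
\item[(T1)] A spanning tree whose law is within total variation distance $\delta$ of the weighted spanning tree law can be sampled in time $\mathcal{O}(m\log m\log(m/\delta))$~\cite[Theorem 2]{anari}.
\item[(T2)] Let $\ma{B}$ be the Kron reduction onto $k$ terminals. With probability at least $1-\delta$, one computes in time $m\,\mathrm{polylog}(m/\delta)$ a graph on the terminals, with $\mathcal{O}(k\log(m/\delta))$ edges, whose Laplacian $\ma{B}'$ satisfies $\frac12\ma{B}\preceq\ma{B}'\preceq\ma{B}$. This is the algorithm \textsc{ApproxSchur} of~\cite{durfee}, run at constant accuracy and rescaled.
\end{itemize}

\section{RSF-based Haar bases}
\label{sec:main}
It is tempting to sample an RSF, contract its trees and start again. The contracted graph is too stiff for this: on a path cut into intervals of length $k$, contraction multiplies the energy of a slowly varying signal by about $k$. We contract gradually instead, and record what happens on the way.

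\medskip\noindent\textbf{Half-contraction.} Given $(\cP,\ma{A})$, sample its RSF $\Phi$ and keep each edge of $\Phi$ independently with probability $1/2$. Merge the blocks along the set $\Phi'$ of kept edges to obtain $\cP'$, and set $\ma{A}'=\frac12\ma{S}'\ma{A}\ma{S}'$. Let $\ma{K}'$ and $\ma{R}'$ be the smoother and the residual of $(\cP',\ma{A}')$.

\begin{proposition}
\label{prop:martingale}
Half-contraction preserves the smoother in mean: $\E[\ma{K}']=\ma{K}$.
\end{proposition}
\begin{proof}
For $\phi'\subseteq\phi$, one has $\mathbb{P}(\Phi=\phi,\Phi'=\phi')\propto\prod_{e\in\phi}(a_e/2)\prod_\tau|\tau|$. Fix $\phi'$. The map $\phi\mapsto\phi\setminus\phi'$ is a bijection from the forests containing $\phi'$ to the forests of the multigraph in which $\phi'$ is contracted, and it preserves the induced partition of $\cV$. Given $\Phi'$, the forest $\Phi\setminus\Phi'$ thus follows Eq.~\eqref{eq:rsf} on that multigraph, with weights $a_e/2$. Adding parallel edges does not change the law of its partition. Eq.~\eqref{eq:mean} then gives $\E[\ma{S}_\Phi\mid\Phi']=\ma{K}'$, whence $\E[\ma{K}']=\E[\ma{S}_\Phi]=\ma{K}$.
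\end{proof}

The next estimate is the heart of the construction. The fluctuation $(\ma{K}'-\ma{K})\vec{x}$ may dissipate a large power in the old residual $\ma{R}$, but in mean it does not in the new one.

\begin{proposition}
\label{prop:increment}
For all $\vec{x}$, $\;\E\big[\cD\big(\ma{R}',(\ma{K}'-\ma{K})\vec{x}\big)\big]\leq2\,\vec{x}^t\ma{K}\vec{x}$.
\end{proposition}
\begin{proof}
Let $\tilde{\ma{K}}$ and $\tilde{\ma{R}}$ be the smoother and the residual of $(\cP,\ma{A}/2)$, in which the weights are halved and nothing is merged. Set
\[
\ma{U}=\tilde{\ma{K}}-\ma{K},\qquad \ma{V}=\tilde{\ma{K}}-\ma{K}'=\ma{R}'-\tilde{\ma{R}}.
\]
Then $\ma{K}'-\ma{K}=\ma{U}-\ma{V}$, and $\E[\ma{V}]=\ma{U}$ by Proposition~\ref{prop:martingale}.

The matrix $\ma{U}$ vanishes on the kernel of $\ma{S}$. On an eigenvector of $\ma{A}$ in the range of $\ma{S}$, with eigenvalue $a$, the matrices $\ma{U}$, $\ma{K}$ and $\tilde{\ma{R}}$ act as $\frac{a}{(1+a)(2+a)}$, $\frac1{1+a}$ and $\frac a{2+a}$. Hence $0\preceq\ma{U}\preceq\ma{K}$ and $\ma{U}\preceq\tilde{\ma{R}}$.

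In Eq.~\eqref{eq:var}, $\ma{R}'$ minimises the same function as $\tilde{\ma{R}}$ over a smaller subspace. Hence $\ma{V}\succeq0$, and $\ma{R}'=\tilde{\ma{R}}+\ma{V}\succeq\ma{U}+\ma{V}$. By (D1)--(D3),
\[
\cD\big(\ma{R}',(\ma{U}-\ma{V})\vec{x}\big)\leq\cD(\ma{U},\ma{U}\vec{x})+\cD(\ma{V},-\ma{V}\vec{x})=\vec{x}^t(\ma{U}+\ma{V})\vec{x}.
\]
The right-hand side has expectation $2\,\vec{x}^t\ma{U}\vec{x}\leq2\,\vec{x}^t\ma{K}\vec{x}$.
\end{proof}

\noindent\textbf{A round of half-contractions.} Fix an integer $J\geq1$ and let $b=2^J$. A \emph{round} starts from $(\cP^{(0)},\ma{A}^{(0)})=(\cP,\ma{A})$ and performs $J$ successive half-contractions, each with fresh randomness. It produces coarse graphs $(\cP^{(j)},\ma{A}^{(j)})$ with smoothers $\ma{K}^{(j)}$ and residuals $\ma{R}^{(j)}$. Its output is the last partition and the average of all the residuals:
\[
\cP^+=\cP^{(J)},\qquad \bar{\ma{R}}=\frac1{J+1}\sum_{j=0}^J\ma{R}^{(j)}.
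\]
A round covers a factor $2^J$ in frequency, while the losses below are only polynomial in $J$.

\begin{proposition}
\label{prop:round}
Assume $\ma{A}\preceq b\,\ma{I}$. Then
\begin{equation}
\label{eq:round1}
\E[\ma{I}-\ma{S}^+]\preceq\ma{R},\qquad \E[\ma{S}^+\bar{\ma{R}}\,\ma{S}^+]\preceq4\ma{R},
\end{equation}
and, for all $\vec{x}$,
\begin{equation}
\label{eq:round2}
\E\big[\cD(\ma{S}^+\bar{\ma{R}}\,\ma{S}^+,\ma{S}^+\vec{x})\big]\leq4(J+1)^2\,\cD(\ma{A},\ma{S}\vec{x}).
\end{equation}
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:martingale}, $\E[\ma{K}^{(j)}]=\ma{K}$ and $\E[\ma{R}^{(j)}]=\ma{R}$ for all $j$. The first bound follows from $\ma{I}-\ma{S}^+\preceq\ma{R}^{(J)}$. For the second, write $\ma{S}^+\vec{x}=\vec{x}-(\ma{I}-\ma{S}^+)\vec{x}$ and use $\bar{\ma{R}}\preceq\ma{I}$. This gives $\ma{S}^+\bar{\ma{R}}\,\ma{S}^+\preceq2\bar{\ma{R}}+2(\ma{I}-\ma{S}^+)$, whose mean is at most $4\ma{R}$.

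For Eq.~\eqref{eq:round2}, we follow the martingale:
\[
\ma{S}^+\vec{x}=\ma{K}\vec{x}+\sum_{j=1}^J\big(\ma{K}^{(j)}-\ma{K}^{(j-1)}\big)\vec{x}+\ma{Z}\vec{x},\qquad \ma{Z}=\ma{S}^+-\ma{K}^{(J)}=\ma{A}^{(J)}\ma{K}^{(J)}.
\]
One has $0\preceq\ma{Z}\preceq\ma{R}^{(J)}$. Moreover $\ma{A}^{(J)}=2^{-J}\ma{S}^+\ma{A}\ma{S}^+\preceq\ma{I}$, so that $\ma{Z}\preceq\ma{K}^{(J)}$. Since $2(J+1)\bar{\ma{R}}\succeq\ma{R}^{(0)}+\dots+\ma{R}^{(J)}+\ma{Z}$, rules (D1)--(D3) allow us to send each term through its own matrix:
\[
\frac{\cD(\bar{\ma{R}},\ma{S}^+\vec{x})}{2(J+1)}\leq\cD(\ma{R},\ma{K}\vec{x})+\sum_{j=1}^J\cD\Big(\ma{R}^{(j)},\big(\ma{K}^{(j)}-\ma{K}^{(j-1)}\big)\vec{x}\Big)+\vec{x}^t\ma{K}^{(J)}\vec{x}.
\]
Apply Proposition~\ref{prop:increment} to the $j$-th term of the sum, conditionally on the first $j-1$ steps. The mean of the right-hand side is then at most $\cD(\ma{R},\ma{K}\vec{x})+(2J+1)\,\vec{x}^t\ma{K}\vec{x}$. The scalar identity $\frac1{a(1+a)}+\frac1{1+a}=\frac1a$ gives
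\[
\cD(\ma{R},\ma{K}\vec{x})+\vec{x}^t\ma{K}\vec{x}=\cD(\ma{A},\ma{S}\vec{x}),
\]
both sides being infinite if $\ma{S}\vec{x}$ has a component in the kernel of $\ma{A}$. Therefore
\[
\E\big[\cD(\bar{\ma{R}},\ma{S}^+\vec{x})\big]\leq2(J+1)(2J+1)\,\cD(\ma{A},\ma{S}\vec{x}),
\]
and (D4) yields Eq.~\eqref{eq:round2}.
\end{proof}

\noindent\textbf{The hierarchy.} Given $\sigma\in(0,1)$, let $J$ be the smallest positive integer such that $320(J+1)^2\leq2^{(1-\sigma)J}$. Thus $J=\mathcal{O}\big(\frac1{1-\sigma}\log\frac2{1-\sigma}\big)$, and
\begin{equation}
\label{eq:theta}
\theta:=\frac{80(J+1)^2}{b}\qquad\text{satisfies}\qquad\frac{40}b\leq\theta\leq\frac{b^{-\sigma}}4.
\end{equation}
Let $q_0=2\max_id_i$ and $q_\ell=b^{-\ell}q_0$. Let $T$ be the first index such that $q_T<w_{\min}/n^2$. The nonzero spectrum of $\ma{L}$ lies in $(q_T,q_0]$, and $1\leq T\leq1+\log_2(2n^3\kappa)/J$.

Start from the partition $\cP_0$ into singletons and $\ma{A}_0=\ma{L}/q_1$. For $\ell=1,\dots,T-1$:
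\begin{itemize}
\item[i/] run a round from $(\cP_{\ell-1},\ma{A}_{\ell-1})$, and call its output $\cP_\ell$ and $\bar{\ma{R}}_\ell$;
\item[ii/] choose any coarse graph $(\cP_\ell,\ma{A}_\ell)$ such that
\begin{equation}
\label{eq:update}
\tfrac12\ma{A}_\ell^*\preceq\ma{A}_\ell\preceq\ma{A}_\ell^*,\qquad\text{where}\qquad\ma{A}_\ell^*=\frac b{10}\,\ma{S}_\ell\big(\bar{\ma{R}}_\ell+\ma{I}-\ma{K}_{q_\ell}\big)\ma{S}_\ell.
\end{equation}
\end{itemize}
Finally, set $\cP_T=\{\cV\}$. We call this the \emph{ideal scheme}. The proof of Proposition~\ref{prop:time} shows that $(\cP_\ell,\ma{A}_\ell^*)$ is itself a coarse graph, so step ii/ is always possible. All the $\ma{A}_\ell$ satisfy $\ma{A}_\ell\preceq b\,\ma{I}$, as Proposition~\ref{prop:round} requires.

The two terms in Eq.~\eqref{eq:update} play different roles. The term $\bar{\ma{R}}_\ell$ carries away the fluctuations created at finer scales. The term $\ma{I}-\ma{K}_{q_\ell}$ comes from the original graph. Together with the damping by $1/10$, it prevents the losses of Proposition~\ref{prop:round} from accumulating over the $T$ scales.

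\begin{proposition}
\label{prop:two}
In the ideal scheme, for $1\leq k\leq\ell\leq T-1$ and $\vec{x}\perp\vec{1}$,
\begin{align}
\E[\ma{I}-\ma{S}_\ell]&\preceq\ma{L}/q_\ell,\label{eq:jackson}\\
\E\|\ma{S}_\ell\vec{x}\|^2&\leq20\,\theta^{\ell-k}\;\vec{x}^t(\ma{I}+q_k\ma{L}^{-1})\vec{x}.\label{eq:bernstein}
\end{align}
\end{proposition}
\begin{proof}
Throughout, Proposition~\ref{prop:round} is applied conditionally on the state at the start of the round.

Let $\ma{R}_\ell$ be the residual of $(\cP_\ell,\ma{A}_\ell)$. We show by induction that $\E[\ma{R}_\ell]\preceq\ma{L}/q_{\ell+1}$. For $\ell=0$, this is Eq.~\eqref{eq:sandwich}. Assume it for $\ell-1$. The first bound of Eq.~\eqref{eq:round1} gives Eq.~\eqref{eq:jackson}. The second one, with $\ma{S}_\ell(\ma{I}-\ma{K}_{q_\ell})\ma{S}_\ell$ still to be bounded, gives $\E[\ma{S}_\ell\bar{\ma{R}}_\ell\ma{S}_\ell]\preceq4\ma{L}/q_\ell$. For the remaining term, $\ma{I}-\ma{K}_{q_\ell}$ is at most $\ma{I}$ and at most $\ma{L}/q_\ell$, so that
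\[
\E\big[\ma{S}_\ell(\ma{I}-\ma{K}_{q_\ell})\ma{S}_\ell\big]\preceq2(\ma{I}-\ma{K}_{q_\ell})+2\,\E[\ma{I}-\ma{S}_\ell]\preceq4\ma{L}/q_\ell.
\]
By Eqs.~\eqref{eq:sandwich} and~\eqref{eq:update}, and because $b\geq5$,
\[
\E[\ma{R}_\ell]\preceq\E[\ma{I}-\ma{S}_\ell]+\E[\ma{A}_\ell^*]\preceq\Big(1+\frac{8b}{10}\Big)\frac{\ma{L}}{q_\ell}\preceq\frac{b\,\ma{L}}{q_\ell}=\frac{\ma{L}}{q_{\ell+1}}.
\]
This closes the induction and proves Eq.~\eqref{eq:jackson}.

Now let $r_\ell=\E[\cD(\ma{A}_\ell,\ma{S}_\ell\vec{x})]$. Since $\ma{A}_\ell\succeq\frac b{20}\ma{S}_\ell\bar{\ma{R}}_\ell\ma{S}_\ell$, rule (D1) and Eq.~\eqref{eq:round2} give
\[
r_\ell\leq\frac{20}b\cdot4(J+1)^2\,r_{\ell-1}=\theta\,r_{\ell-1}.
\]
Since $\ma{A}_k\succeq\frac b{20}\ma{S}_k(\ma{I}-\ma{K}_{q_k})\ma{S}_k$, rules (D1) and (D4) let us start this recursion at any level $k$:
\[
r_k\leq\frac{20}b\,\cD(\ma{I}-\ma{K}_{q_k},\vec{x})=\frac{20}b\;\vec{x}^t(\ma{I}+q_k\ma{L}^{-1})\vec{x}.
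\]
Finally, $\ma{A}_\ell\preceq b\,\ma{I}$ implies $\E\|\ma{S}_\ell\vec{x}\|^2\leq b\,r_\ell$. These three bounds prove Eq.~\eqref{eq:bernstein}.
\end{proof}

For $1\leq\ell\leq T$, the matrices $\ma{P}_\ell=\ma{S}_{\ell-1}-\ma{S}_\ell$ are orthogonal projections onto mutually orthogonal subspaces, whose sum is $\vec{1}^\perp$. For $1\leq k\leq T$, the $k$-th \emph{band} is the span of the eigenvectors of $\ma{L}$ with eigenvalue in $(q_k,q_{k-1}]$.

\begin{proposition}
\label{prop:leak}
In the ideal scheme, every $\vec{x}$ in the $k$-th band satisfies $\E\|\ma{P}_\ell\vec{x}\|^2\leq b\,\theta^{|\ell-k|}\|\vec{x}\|^2$ for all $\ell$.
\end{proposition}
\begin{proof}
The case $\ell=k$ is trivial. If $\ell<k$, then $\ma{P}_\ell\preceq\ma{I}-\ma{S}_\ell$, and Eq.~\eqref{eq:jackson} gives the factor $q_{k-1}/q_\ell=b\cdot b^{-(k-\ell)}$. If $\ell>k$, then $\ma{P}_\ell\preceq\ma{S}_{\ell-1}$, and Eq.~\eqref{eq:bernstein} gives the factor $40\,\theta^{\ell-1-k}$. Both factors are at most $b\,\theta^{|\ell-k|}$, since $\theta\geq40/b$.
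\end{proof}

\noindent\textbf{Implementation.} The residuals are dense matrices, but they never need to be formed.

\begin{proposition}
\label{prop:time}
There is an algorithm that runs in time $|\mathcal{E}|\,(J+\log(n\kappa))^{\mathcal{O}(1)}$ and always outputs nested partitions $\cP_0,\dots,\cP_T$, from the singletons to $\{\cV\}$. Its output can be coupled with that of an ideal scheme so that they differ with probability at most $b^{-T}$.
\end{proposition}
\begin{proof}
Consider the round that produces $\cP_\ell$, and a signal $\vec{y}=\ma{S}_\ell\vec{y}$. This signal is constant on each block $\cX$ of $\cP^{(j)}$, with value $y_\cX$ say. Eq.~\eqref{eq:var} reads
\[
\vec{y}^t\ma{R}^{(j)}\vec{y}=\min_{z}\sum_{\cX\in\cP^{(j)}}|\cX|\,(y_\cX-z_\cX)^2+\sum_{\{\cX,\cY\}\subseteq\cP^{(j)}}a^{(j)}_{\cX\cY}(z_\cX-z_\cY)^2.
\]
Take the blocks of $\cP_\ell$ as terminals. Add a separate copy of the graph $(\cP^{(j)},\ma{A}^{(j)})$, and join each of its nodes $\cX$ to the terminal that contains it, with weight $|\cX|$. The formula says that $\ma{S}_\ell\ma{R}^{(j)}\ma{S}_\ell$ is the Kron reduction of this layer onto the terminals. In the same way, $\ma{S}_\ell(\ma{I}-\ma{K}_{q_\ell})\ma{S}_\ell$ is the Kron reduction of a layer built from $\mathcal{G}$, with weights $\ma{W}/q_\ell$.

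Multiply these $J+2$ layers by their coefficients in Eq.~\eqref{eq:update} and glue them along the terminals. The minimisations in different layers are independent, so $\ma{A}_\ell^*$ is the Kron reduction of the glued graph. In particular, $(\cP_\ell,\ma{A}_\ell^*)$ is a coarse graph. The glued graph is connected, because $\mathcal{G}$ is. It has $\mathcal{O}(|\mathcal{E}|+J(n+m_{\ell-1}))$ edges, where $m_{\ell-1}$ is the number of edges of $\ma{A}_{\ell-1}$.

The algorithm draws each forest by (T1), and performs step ii/ by applying (T2) to the glued graph. If a single block is left, it sets $\ma{A}_\ell=0$. It makes at most $(J+1)T$ calls, each with $\delta=b^{-T}/((J+1)T)$, so that $\log(1/\delta)=\mathcal{O}(J+\log(n\kappa))$. If a call exceeds its time or size bound, the algorithm stops and sets all remaining partitions to $\{\cV\}$. One has $m_0=|\mathcal{E}|$, and $m_\ell=\mathcal{O}(n(J+\log(n\kappa)))$ for $\ell\geq1$. The running time follows.

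Compare this with the ideal scheme that samples exact forests, makes the same calls to (T2), and takes $\ma{A}_\ell=\ma{A}_\ell^*$ whenever such a call fails. As long as the two runs agree, the next call can be coupled so that they separate with probability at most $\delta$. A union bound concludes.
\end{proof}

\noindent\textbf{The basis.} For each $\ell\geq1$ and each $\cY\in\cP_\ell$, merge the blocks $\cX\in\cP_{\ell-1}$ contained in $\cY$ along a binary tree in which $\cX$ has depth at most $\lceil\log_2(|\cY|/|\cX|)\rceil$. A Shannon code provides such a tree. Give the resulting wavelets the frequency $\omega=q_\ell$. The wavelets of level $\ell$ span the range of $\ma{P}_\ell$, so we obtain a Haar basis with $\ma{H}=\sum_\ell q_\ell\ma{P}_\ell$.

\begin{theorem}
\label{th:main}
Fix $\sigma\in(0,1)$ and let $C_\sigma=18\cdot4^J$, with $J$ as above. On every connected weighted undirected graph, the algorithm builds in time $|\mathcal{E}|\,(J+\log(n\kappa))^{\mathcal{O}(1)}$ a random Haar basis with the following properties.
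\begin{itemize}
\item[(a)] The transform and its inverse take time $\mathcal{O}(n)$, and each node lies in the support of $\mathcal{O}(\log(n\kappa))$ wavelets.
\item[(b)] For every $|s|\leq\sigma$ and every non-constant signal $\vec{x}$,
\begin{equation}
\label{eq:main}
\E\left[\frac{\vec{x}^t\ma{H}^s\vec{x}}{\vec{x}^t\ma{L}^s\vec{x}}\right]\leq C_\sigma\qquad\text{and}\qquad\E\left[\frac{\vec{x}^t\ma{L}^s\vec{x}}{\vec{x}^t\ma{H}^s\vec{x}}\right]\leq C_\sigma.
\end{equation}
In particular, $C_\sigma^{-1}\ma{L}^s\preceq\E[\ma{H}^s]\preceq C_\sigma\ma{L}^s$, which is Eq.~\eqref{eq:goal}.
\item[(c)] If $\vec{x}$ is a combination of eigenvectors of $\ma{L}$ with eigenvalues in $[\lambda,\lambda']\subset(0,\infty)$, then for all $t\geq1$,
\[
\E\sum_{k:\;\omega_k\notin[\lambda/t,\;t\lambda']}(\bm{\psi}_k^t\vec{x})^2\leq2C_\sigma\,t^{-\sigma}\|\vec{x}\|^2.
\]
\end{itemize}
\end{theorem}
\begin{proof}
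The running time comes from Proposition~\ref{prop:time}, since the Shannon codes cost $\mathcal{O}(n\log n)$ per level. The depths telescope, so each node lies in at most $\log_2n+T$ supports. This proves (a).

For (b), we may assume $\vec{x}\perp\vec{1}$ and write $\vec{x}=\sum_{k=1}^T\vec{x}_k$, with $\vec{x}_k$ in the $k$-th band. By Propositions~\ref{prop:leak} and~\ref{prop:time}, the output of the algorithm satisfies
\[
\E\|\ma{P}_\ell\vec{x}_k\|^2\leq\big(b\,\theta^{|\ell-k|}+b^{-T}\big)\|\vec{x}_k\|^2\leq2b\,\theta^{|\ell-k|}\|\vec{x}_k\|^2.
\]
One has $q_\ell^s\leq b^{\sigma|\ell-k|}q_k^s$, and $b^\sigma\theta\leq1/4$ by Eq.~\eqref{eq:theta}. Minkowski's inequality therefore gives
\[
\big(q_\ell^s\,\E\|\ma{P}_\ell\vec{x}\|^2\big)^{1/2}\leq\sqrt{2b}\,\sum_k2^{-|\ell-k|}\,q_k^{s/2}\|\vec{x}_k\|.
\]
Convolution with $(2^{-|i|})_{i\in\mathbb{Z}}$ has norm at most $3$ on $\ell^2(\mathbb{Z})$. Also, $q_k^s\leq b\lambda^s$ for every eigenvalue $\lambda$ of the $k$-th band. Summing the squares over $\ell$,
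\[
\E[\vec{x}^t\ma{H}^s\vec{x}]\leq18b\sum_kq_k^s\|\vec{x}_k\|^2\leq18b^2\,\vec{x}^t\ma{L}^s\vec{x}.
\]
This is the first bound of Eq.~\eqref{eq:main}. For the second, let $\vec{g}=\ma{L}^s\vec{x}$, so that $\vec{g}^t\vec{x}=\vec{x}^t\ma{L}^s\vec{x}=\vec{g}^t\ma{L}^{-s}\vec{g}$. By the Cauchy--Schwarz inequality, $(\vec{g}^t\vec{x})^2\leq(\vec{x}^t\ma{H}^s\vec{x})(\vec{g}^t\ma{H}^{-s}\vec{g})$, that is,
\[
\frac{\vec{x}^t\ma{L}^s\vec{x}}{\vec{x}^t\ma{H}^s\vec{x}}\leq\frac{\vec{g}^t\ma{H}^{-s}\vec{g}}{\vec{g}^t\ma{L}^{-s}\vec{g}}.
\]
The first bound, with exponent $-s$, applies to the right-hand side. Jensen's inequality then gives $\E[\ma{H}^s]\succeq C_\sigma^{-1}\ma{L}^s$.

Finally, the sum in (c) is at most $(t\lambda')^{-\sigma}\,\vec{x}^t\ma{H}^\sigma\vec{x}+(\lambda/t)^{\sigma}\,\vec{x}^t\ma{H}^{-\sigma}\vec{x}$. By (b), each of these two terms has mean at most $C_\sigma t^{-\sigma}\|\vec{x}\|^2$.
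\end{proof}

No averaging over several bases is needed. By Eq.~\eqref{eq:main} and Markov's inequality, a single draw gives $\vec{x}^t\ma{L}^s\vec{x}$ within a factor $tC_\sigma$ with probability at least $1-2/t$.

\medskip\noindent\textbf{Generalisation.} The same construction applies to the normalised Laplacian $\ma{D}^{-1/2}\ma{L}\ma{D}^{-1/2}$. Replace $|\cX|$ by $\sum_{i\in\cX}d_i$ and $\vec{1}_\cX$ by $\ma{D}^{1/2}\vec{1}_\cX$ everywhere, including in Eq.~\eqref{eq:haar}. Take $q_0=2$ and stop when $q_T<1/(n^3\kappa)$, which is a lower bound on the spectral gap. Eqs.~\eqref{eq:var}--\eqref{eq:mean} keep their form, and the proofs above are unchanged.

\section{Illustrations}
\label{sec:illustrations}

\noindent\textbf{Illustration on the path.} The restriction $\sigma<1$ applies to all Haar bases, however they are computed.

\begin{theorem}
\label{th:path}
Let $\ma{L}$ be the Laplacian of the unweighted path with $n$ nodes. If a random Haar basis with positive frequencies satisfies $\E[\ma{H}]\preceq C\ma{L}$ and $\E[\ma{H}^{-1}]\preceq C\ma{L}^{-1}$, then $C\geq(\log_2n-3)/256$.
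\end{theorem}
\begin{proof}
Let $x_i=i$. Since $\vec{x}^t\ma{L}\vec{x}=\mathrm{Tr}(\ma{L}\ma{L}^{-1})=n-1$, the Cauchy--Schwarz inequality gives
\[
\E\sum_k|\bm{\psi}_k^t\vec{x}|\,(\bm{\psi}_k^t\ma{L}\bm{\psi}_k)^{1/2}\leq\big(\E[\vec{x}^t\ma{H}\vec{x}]\;\E[\mathrm{Tr}(\ma{L}\ma{H}^{-1})]\big)^{1/2}\leq Cn.
\]
Write $\bm{\psi}_k$ as in Eq.~\eqref{eq:haar}, with $n_k:=|\cX|\leq|\cY|$, so that $n_k/2\leq\mu_k\leq n_k$. Let $\delta_k=|(\vec{u}_\cX-\vec{u}_\cY)^t\vec{x}|$. Some edge leaves $\cX$, and $\bm{\psi}_k$ changes by at least $\sqrt{\mu_k}/n_k$ along it. The $k$-th term above is thus at least $\mu_k\delta_k/n_k\geq\delta_k/2$, and
\begin{equation}
\label{eq:upper}
\E\sum_k\delta_k\leq2Cn.
\end{equation}

We now bound $\sum_k\delta_k$ from below for an arbitrary Haar basis. Fix $8\leq a<n$. In the binary tree, the sets with more than $a$ nodes form a subtree whose leaves are disjoint, so it has fewer than $n/a$ leaves. The merges with $n_k>a$ are its branching points, and there are fewer than $n/a-1$ of them.

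Let $\vec{z}$ be the projection of $\vec{x}$ onto the span of $\vec{1}$ and of these wavelets. The sets $\cX,\cY$ of these merges, together with $\cV$, are fewer than $2n/a$ sets, pairwise nested or disjoint. The value $z_i$ depends only on the smallest of them that contains $i$. Hence $\vec{z}$ takes fewer than $2n/a$ values. Each value is at distance less than $a/16$ from at most $a/8+1\leq a/4$ integers. At least $n/2$ nodes therefore satisfy $|x_i-z_i|\geq a/16$, and
\[
\frac{na}{32}\leq\|\vec{x}-\vec{z}\|_1\leq\sum_{k:\,n_k\leq a}|\bm{\psi}_k^t\vec{x}|\,\|\bm{\psi}_k\|_1=\sum_{k:\,n_k\leq a}2\mu_k\delta_k\leq2\sum_{k:\,n_k\leq a}n_k\delta_k.
\]
Divide by $a$ and sum over the powers of two in $[8,n)$, of which there are at least $\log_2n-3$. For each $k$, the ratios $n_k/a$ with $a\geq n_k$ add up to at most $2$. This gives $\sum_k\delta_k\geq n(\log_2n-3)/128$. Comparing with Eq.~\eqref{eq:upper} proves the claim.
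\end{proof}

\noindent\textbf{Illustration on Tikhonov smoothing.} From now on, $0<s\leq\sigma$ and $\ma{H}$ is given by Theorem~\ref{th:main}. For a penalty $\vec{z}^t\ma{B}\vec{z}$, write $\ma{K}_q(\ma{B})=q(q\ma{I}+\ma{B})^{-1}$. The filter $\ma{K}_q(\ma{H}^s)$ is diagonal in the Haar basis, so it is applied in time $\mathcal{O}(n)$, however small $q$ is. For all $q>0$,
\[
\ma{K}_{q/C_\sigma}(\ma{L}^s)\preceq\E[\ma{K}_q(\ma{H}^s)]\preceq\ma{K}_{C_\sigma q}(\ma{L}^s).
\]
Indeed, $f(t)=t/(1+t)$ is operator monotone and operator concave on $[0,\infty)$. On $\vec{1}^\perp$, one has $\ma{I}-\ma{K}_q(\ma{H}^s)=f(\ma{H}^s/q)$ and $\ma{K}_q(\ma{H}^s)=f(q\ma{H}^{-s})$. Jensen's inequality and Theorem~\ref{th:main}(b) bound the means of these two matrices by $f(C_\sigma\ma{L}^s/q)$ and $f(C_\sigma q\ma{L}^{-s})$, which are the two claimed inequalities.

\medskip\noindent\textbf{Illustration on SSL.} In the experiments of~\cite{pilavci}, hundreds of forests are averaged, and trees that contain no labelled node are identified as an obstacle. In a hierarchy, such a block receives information from the larger blocks that contain it. Let a signal $\vec{x}$ be observed on a nonempty set $\Omega\subset\cV$, and let $\check{\vec{x}}$ minimise $\vec{z}^t\ma{H}^s\vec{z}$ under the constraint $\vec{z}=\vec{x}$ on $\Omega$. For $i\notin\Omega$, define
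\[
c(i,\Omega)=\min\{\vec{z}^t\ma{L}^s\vec{z}\;:\;z_i=1,\ \vec{z}=0\text{ on }\Omega\}.
\]

\begin{proposition}
\label{prop:ssl}
Once the basis is built, $\check{\vec{x}}$ is computed in time $\mathcal{O}(n)$. For all $\vec{x}$, $\Omega$ and $i\notin\Omega$ chosen independently of the basis,
\[
\E|\check x_i-x_i|\leq C_\sigma\sqrt{\frac{\vec{x}^t\ma{L}^s\vec{x}}{c(i,\Omega)}}.
\]
No estimator based on the values on $\Omega$, randomised or not, satisfies this bound for all $\vec{x}$ with a constant smaller than $1$ in place of $C_\sigma$.
\end{proposition}
\begin{proof}
Let $\rho_0=q_1^{-s}$ and $\rho_\ell=q_{\ell+1}^{-s}-q_\ell^{-s}>0$ for $\ell\geq1$. For $\vec{v}\perp\vec{1}$, summation by parts gives
\[
\vec{v}^t\ma{H}^{-s}\vec{v}=\sum_{\ell=0}^{T-1}\rho_\ell\|\ma{S}_\ell\vec{v}\|^2=\sum_{\ell=0}^{T-1}\sum_{\cX\in\cP_\ell}\frac{\rho_\ell}{|\cX|}\,(\vec{1}_\cX^t\vec{v})^2.
\]
This is the power dissipated by the currents $\vec{v}$ in the tree where each $\cX\in\cP_\ell$ is joined to its parent in $\cP_{\ell+1}$ by a resistance $\rho_\ell/|\cX|$. So $\ma{H}^s$ is the Kron reduction of this tree onto its leaves. Keep one vertex for each distinct block, and add the resistances in series, which telescope. Fewer than $2n$ vertices remain. Eliminating leaves solves the interpolation problem on this tree in time $\mathcal{O}(n)$.

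The error $\vec{e}=\vec{x}-\check{\vec{x}}$ vanishes on $\Omega$. Optimality of $\check{\vec{x}}$ gives $\vec{e}^t\ma{H}^s\check{\vec{x}}=0$, hence $\vec{e}^t\ma{H}^s\vec{e}\leq\vec{x}^t\ma{H}^s\vec{x}$. Let $\vec{h}$ attain $c=c(i,\Omega)$, and let $\vec{g}=\ma{L}^s\vec{h}/c$. Optimality of $\vec{h}$ shows that $\vec{g}$ vanishes outside $\Omega\cup\{i\}$, and then $g_i=\vec{h}^t\vec{g}=1$. Also, $\vec{g}\perp\vec{1}$ and $\vec{g}^t\ma{L}^{-s}\vec{g}=1/c$. Therefore
\[
\E|e_i|=\E|\vec{g}^t\vec{e}|\leq\big(\E[\vec{g}^t\ma{H}^{-s}\vec{g}]\;\E[\vec{x}^t\ma{H}^s\vec{x}]\big)^{1/2}\leq C_\sigma\sqrt{\vec{x}^t\ma{L}^s\vec{x}/c}.
\]
Lastly, the signals $\vec{h}$ and $-\vec{h}$ both have energy $c$, agree on $\Omega$, and differ by $2$ at node $i$. Any estimator has expected error at least $1$ on one of them.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
The identity between forest averaging and Tikhonov smoothing, applied along a gradual contraction, leads to an orthonormal transform that costs $\mathcal{O}(n)$, is built in nearly linear time for polynomially bounded weight ratios, and is frequency-localised in mean with constants independent of the graph. It can reach any exponent $|s|<1$, and no Haar basis reaches both endpoints. Our constant grows like $\exp\mathcal{O}\big(\frac1{1-\sigma}\log\frac2{1-\sigma}\big)$, and we have not tested the method numerically. It remains open whether the same running time is compatible with a constant polynomial in $1/(1-\sigma)$, or with connected supports.

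\end{document}
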